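\documentclass[aps,prx,twocolumn,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Universality Theorem}

\begin{document}

\title{Two coupled oscillators provide a short proof of universality for Gaussian reservoir computing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Nokkala \emph{et al.} showed that networks of quantum harmonic oscillators driven by Gaussian states form a universal class of reservoir computers. We give a short, self-contained proof of their theorem. For any time between inputs, two oscillators joined by a spring can be tuned to act as an exact beam splitter with any splitting ratio. Each moment of the reservoir is then an exponentially weighted sum of past values of the same moment of the input, and two input sequences are told apart by the leading term of a scalar power series. One argument covers thermal, squeezed and phase encoding, first moments, and every other set of encodings for which universality can hold.
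\end{abstract}

\maketitle

\section{Introduction}

In reservoir computing (RC) a time series drives a fixed dynamical system, and only a readout of its state is trained~\cite{maass,jaeger}. A class of reservoirs is universal if it can uniformly approximate every fading memory functional of the input. Nokkala \emph{et al.}~\cite{nokkala} proved that harmonic networks have this property when the input is written into the Gaussian state of one oscillator, even if only thermal states or only squeezed vacua are used.

The standard route to such results goes back to Boyd and Chua~\cite{boyd}: one shows that the reservoirs have fading memory and separate inputs, and applies the Stone--Weierstrass theorem. Grigoryeva and Ortega~\cite{grigoryeva} followed it for classical linear reservoirs with polynomial readouts, including diagonal ones, and Chen, Nurdin and Yamamoto~\cite{chen} for qubits; see also Ref.~\cite{monzani}. More recent universality results treat other quantum optical models, with continuous monitoring~\cite{benavoli}, Kerr feedback~\cite{soh} or an atom facing a mirror~\cite{ehlers}.

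For harmonic networks the substantial step is separability. The classical result does not apply directly, because the matrices that drive the reservoir cannot be chosen freely. They are two blocks of one symplectic matrix, generated by a spring Hamiltonian in a prescribed time, and in general they mix the entries of the covariance matrix differently at each delay. In Ref.~\cite{nokkala} separability is established for three encodings in a separate supplement.

Here we observe that both blocks can be made \emph{exactly scalar}, with two oscillators and explicit parameters. Nothing is then mixed, the form of the encoding plays no role, and separability takes one inequality. This reduction is our contribution, and its ingredients are familiar. Separating inputs by a geometrically weighted sum is the idea used in Refs.~\cite{grigoryeva,chen}. Choosing commensurate frequencies so that an evolution becomes a reflection is the mechanism of perfect state transfer~\cite{kay}, and state exchange between two oscillators is studied in Ref.~\cite{portes}. Beam splitters supply the memory of the photonic reservoir of Ref.~\cite{garcia}.

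\section{Results}

We first fix the model (Sect.~\ref{sec:model}), then state the theorem (Sect.~\ref{sec:universality}) and specialize it to the encodings of Ref.~\cite{nokkala} (Sect.~\ref{sec:encodings}). Methods contains the proofs of the two lemmas and the theorem. No result of Ref.~\cite{nokkala} is used.

\subsection{The model}\label{sec:model}

A network consists of $N\geq2$ oscillators with Hamiltonian
\begin{equation}
H=\frac12\sum_{i}\left(p_i^2+\omega_i^2q_i^2\right)+\frac12\sum_{i<j}g_{ij}(q_i-q_j)^2,
\label{eq:ham}
\end{equation}
where $\omega_i>0$ and $g_{ij}\geq0$. The last oscillator is the ancilla and the others form the reservoir. Their quadratures are collected in $\mathbf{x}^A=(q_N,p_N)^\top$ and $\mathbf{x}^R=(q_1,p_1,\ldots,q_{N-1},p_{N-1})^\top$. At step $k$ the ancilla is reset to a Gaussian state that depends on the input $\mathbf{s}_k$, and the network evolves for a given time $\Delta t>0$. The evolution is linear, so
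\begin{equation}
\mathbf{x}^R_k=\mathbf{A}\mathbf{x}^R_{k-1}+\mathbf{B}\mathbf{x}^A_k
\label{eq:dynamics}
\end{equation}
with real matrices $\mathbf{A}$ and $\mathbf{B}$ determined by $H$ and $\Delta t$.

\textbf{Inputs.} Inputs take values in a nonempty compact set $\mathcal{Z}\subset\mathbb{R}^n$, for example the ball of radius $L$. In general we fix $L>0$ with $\|\mathbf{z}\|\leq L$ on $\mathcal{Z}$. Let $K$ be the set of sequences $\mathbf{s}=(\ldots,\mathbf{s}_{-1},\mathbf{s}_0)$ with entries in $\mathcal{Z}$. Fix a null sequence $w$, that is, $1\geq w_0\geq w_1\geq\cdots>0$ with $w_j\to0$. A \emph{fading memory functional} is a function $F:K\to\mathbb{R}$ that is continuous in the metric
\begin{equation}
d_w(\mathbf{s},\mathbf{s}')=\sup_{j\geq0}w_j\|\mathbf{s}_{-j}-\mathbf{s}'_{-j}\|.
\end{equation}
It defines the causal, time-invariant map with output $F(\ldots,\mathbf{s}_{k-1},\mathbf{s}_k)$ at time $k$. An approximation that is uniform on $K$ therefore holds at all times.

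\textbf{Encodings.} An \emph{encoding} is a continuous map from $\mathcal{Z}$ to the parameters of the ancilla state: thermal occupation $n_{th}\geq0$, squeezing $r\geq0$, squeezing phase $\varphi$ and displacement $\alpha$. The first moments and covariances of that state are
\begin{equation}
\begin{aligned}
\langle q\rangle&=\sqrt{2/\Omega}\,\operatorname{Re}\alpha,\qquad
\langle p\rangle=\sqrt{2\Omega}\,\operatorname{Im}\alpha,\\
\sigma_{qq}&=\Omega^{-1}(n_{th}+\tfrac12)(\cosh2r+\cos\varphi\sinh2r),\\
\sigma_{pp}&=\Omega\,(n_{th}+\tfrac12)(\cosh2r-\cos\varphi\sinh2r),\\
\sigma_{qp}&=(n_{th}+\tfrac12)\sin\varphi\sinh2r.
\end{aligned}
\label{eq:moments}
\end{equation}
Here $\Omega$ is the frequency of the ancilla; any other positive reference frequency would do.

\textbf{Readout.} We fix one choice of \emph{observables}: the covariances, the first moments, or both. The output is a polynomial $h$ of the observables of the reservoir. An \emph{instance} of the model consists of a network, an encoding and a polynomial $h$.

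By Eq.~\eqref{eq:moments}, each observable of the ancilla is a power of $\Omega$ times a continuous function $u:\mathcal{Z}\to\mathbb{R}$ that depends on the encoding but not on the network. We call these functions the \emph{signals} of the encoding. A nonempty set $\mathcal{E}$ of encodings is \emph{faithful} if for all $\mathbf{z}\neq\mathbf{z}'$ in $\mathcal{Z}$ some encoding in $\mathcal{E}$ has a signal with $u(\mathbf{z})\neq u(\mathbf{z}')$.

\subsection{Universality for reservoir computing}\label{sec:universality}

A reservoir has the echo state property if its moments become independent of the initial state when the start of the driving recedes to the infinite past. The first lemma is the sufficiency part of Lemma~1 of Ref.~\cite{nokkala}, and we reprove it. We write $\rho$ for the spectral radius.

\begin{lemma}\label{lem:memory}
An instance with $\rho(\mathbf{A})<1$ has the echo state property, with limiting moments
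\begin{equation}
\begin{aligned}
\langle\mathbf{x}^R_0\rangle&=\sum_{j\geq0}\mathbf{A}^j\mathbf{B}\langle\mathbf{x}^A_{-j}\rangle,\\
\sigma(\mathbf{x}^R_0)&=\sum_{j\geq0}\mathbf{A}^j\mathbf{B}\,\sigma(\mathbf{x}^A_{-j})\,(\mathbf{A}^j\mathbf{B})^\top .
\end{aligned}
\label{eq:series}
\end{equation}
Its output is a fading memory functional.
\end{lemma}

Let $\mathcal{Q}(\mathcal{E})$ be the family of these functionals, over all instances with the given $\Delta t$, with $\rho(\mathbf{A})<1$ and with encoding in $\mathcal{E}$. The second lemma supplies the only networks we need.

\begin{lemma}\label{lem:splitter}
Let $\Delta t>0$, $0<a<1$ and $b=\sqrt{1-a^2}$, and put $\kappa=\pi/(2\Delta t)$. The network with $N=2$ and
\begin{equation}
\begin{gathered}
g_{12}=10\kappa^2b,\qquad \omega_1^2=\kappa^2(26-10a-10b),\\
\omega_2^2=\kappa^2(26+10a-10b)
\end{gathered}
\label{eq:parameters}
\end{equation}
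has $\mathbf{A}=a\mathbf{I}$ and $\mathbf{B}=b\mathbf{I}$.
\end{lemma}

For example, $\Delta t=\pi/2$, $g_{12}=8$, $\omega_1^2=12$ and $\omega_2^2=24$ give $\mathbf{A}=\frac35\mathbf{I}$ and $\mathbf{B}=\frac45\mathbf{I}$. The lemma is exact and involves no rotating wave approximation.

A family of functionals has \emph{separability} if for any two different sequences in $K$ one of its members takes different values on them.

\begin{theorem*}
Let $\Delta t>0$ be given and let $\mathcal{E}$ be a faithful set of encodings. Then $\mathcal{Q}(\mathcal{E})$, and hence its polynomial algebra, consists of fading memory functionals and has separability. For every fading memory functional $F$ and every $\varepsilon>0$ there are $F_1,\ldots,F_m\in\mathcal{Q}(\mathcal{E})$ and a polynomial $P$ such that
\begin{equation}
\sup_{\mathbf{s}\in K}\left|F(\mathbf{s})-P\big(F_1(\mathbf{s}),\ldots,F_m(\mathbf{s})\big)\right|<\varepsilon .
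\label{eq:approx}
\end{equation}
Each $F_i$ can be taken to be a single observable of a network of two oscillators.
\end{theorem*}

The reason is visible in Eq.~\eqref{eq:series}. For the networks of Lemma~\ref{lem:splitter}, each observable is a multiple of the generating function $\sum_j\lambda^ju(\mathbf{s}_{-j})$ of a signal, evaluated at a point $\lambda\in(0,1)$ of our choice. Different sequences have different generating functions.

\subsection{Thermal, squeezed and phase encoding}\label{sec:encodings}

The families $\mathcal{Q}_{\text{thermal}}$, $\mathcal{Q}_{\text{squeezed}}$ and $\mathcal{Q}_{\text{phase}}$ of Ref.~\cite{nokkala} encode the input only in $n_{th}$, only in $r$ and only in $\varphi$, respectively, and read out covariances. For $i=1,\ldots,n$, set the relevant parameter equal to $\theta=1+z_i/L\in[0,2]$. The signal belonging to $\sigma_{qq}$ is
\begin{equation*}
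\begin{array}{lll}
\theta+\tfrac12 & \text{for } n_{th}=\theta, & r=0,\\[3pt]
\tfrac12e^{2\theta} & \text{for } r=\theta, & n_{th}=\varphi=0,\\[3pt]
\tfrac12(\cosh2r+\cos\theta\sinh2r) & \text{for } \varphi=\theta, & n_{th}=0,
\end{array}
\end{equation*}
with any fixed $r>0$ in the last line. Each is strictly monotone on $[0,2]$, and different inputs differ in some component $z_i$. In each case these $n$ encodings are therefore faithful.

The theorem thus applies to $\mathcal{Q}_{\text{thermal}}$, $\mathcal{Q}_{\text{squeezed}}$ and $\mathcal{Q}_{\text{phase}}$, and to the full family $\mathcal{Q}$ that contains them. This is the Universality Theorem of Ref.~\cite{nokkala}. First moments are covered as well, since for $\alpha=\theta$ or $\alpha=e^{i\theta}$ the signal belonging to $\langle q\rangle$ is strictly monotone.

Faithfulness is also necessary. If all signals agree at two points $\mathbf{z}\neq\mathbf{z}'$, then by Eq.~\eqref{eq:series} every instance gives the same output on the two constant sequences with these values. Separability fails, and $F(\mathbf{s})=\|\mathbf{s}_0-\mathbf{z}\|$ cannot be approximated with error below $\|\mathbf{z}-\mathbf{z}'\|/2$.

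\section{Discussion}

The part of the proof that is specific to harmonic networks is one identity for a $2\times2$ matrix. The rest is a geometric series and the Stone--Weierstrass theorem. The argument needs no analysis of how the spectrum of $\mathbf{A}$ or the rank of $\mathbf{B}$ depends on the Hamiltonian, and it does not split into cases by encoding.

We have taken the theorem, and the outline of its original proof, from the main text of Ref.~\cite{nokkala}. Its Supplementary Information was not available to us, so we have not compared the two proofs line by line. The statement above does not depend on how the subfamilies are parametrized there: it holds for every input dimension, bound, null sequence and $\Delta t$, under a condition on the encodings that is necessary.

The proof gives two further facts. First, it uses only small values of $a=\|\mathbf{A}\|$, so the theorem survives any restriction $\|\mathbf{A}\|<\delta$ with $\delta>0$. Second, the tuning in Eq.~\eqref{eq:parameters} need not be exact. Near each of the networks in Eq.~\eqref{eq:approx}, $\|\mathbf{A}\|$ stays below a constant smaller than one, so the series~\eqref{eq:series} converge uniformly in the input and the network parameters. The error is then continuous in those parameters, and the strict inequality persists on an open set.

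As in Ref.~\cite{nokkala}, the readout has access to exact moments. Finite sampling and measurement back-action are outside the model, and we give no bound on $m$ or on the degree of $P$.

\section{Methods}

\subsection{Fading memory}

We first note that $K$ is compact, a standard fact~\cite{boyd,grigoryeva}. For every $l\geq1$,
\begin{equation*}
d_w(\mathbf{s},\mathbf{s}')\leq\max_{j<l}\|\mathbf{s}_{-j}-\mathbf{s}'_{-j}\|+2Lw_l ,
\end{equation*}
while $d_w(\mathbf{s},\mathbf{s}')\geq w_j\|\mathbf{s}_{-j}-\mathbf{s}'_{-j}\|$ for every $j$. Convergence in $d_w$ is therefore entrywise convergence. Since $\mathcal{Z}$ is compact, so is $K$, by the diagonal argument.

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
A freshly reset ancilla is uncorrelated with the reservoir. Iterating Eq.~\eqref{eq:dynamics} from time $-l$ thus gives the terms $j<l$ of Eq.~\eqref{eq:series}, plus $\mathbf{A}^l\langle\mathbf{x}^R_{-l}\rangle$ and $\mathbf{A}^l\sigma(\mathbf{x}^R_{-l})(\mathbf{A}^l)^\top$, respectively. Since $\rho(\mathbf{A})<1$, the norm $\|\mathbf{A}^j\|$ decays exponentially, so these extra terms tend to zero for bounded initial moments. The moments of the ancilla are continuous, hence bounded, on $\mathcal{Z}$. Both series are therefore uniformly convergent series of continuous functions on $K$. Their sums are continuous, and so is any polynomial of their entries.
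\end{proof}

\subsection{An exact beam splitter}

\begin{proof}[Proof of Lemma~\ref{lem:splitter}]
The three numbers in Eq.~\eqref{eq:parameters} are positive because $0<a,b<1$. Put
\begin{equation*}
\mathbf{M}=\begin{pmatrix}a&b\\ b&-a\end{pmatrix},\qquad \mathbf{W}=\kappa(5\mathbf{I}-\mathbf{M}).
\end{equation*}
Then $\mathbf{M}$ is symmetric and $\mathbf{M}^2=\mathbf{I}$, so
\begin{equation*}
\mathbf{W}^2=\kappa^2(26\mathbf{I}-10\mathbf{M})=\begin{pmatrix}\omega_1^2+g_{12}&-g_{12}\\-g_{12}&\omega_2^2+g_{12}\end{pmatrix}.
\end{equation*}
With $\mathbf{q}=(q_1,q_2)^\top$ and $\mathbf{p}=(p_1,p_2)^\top$, the equations of motion of Eq.~\eqref{eq:ham} are $\dot{\mathbf{q}}=\mathbf{p}$ and $\dot{\mathbf{p}}=-\mathbf{W}^2\mathbf{q}$. On the eigenspaces $\mathbf{M}=+1$ and $\mathbf{M}=-1$, the matrix $\mathbf{W}\Delta t$ equals $2\pi$ and $3\pi$. In time $\Delta t$ the first normal mode thus completes one period and returns to itself, while the second completes one and a half periods and changes sign. Hence $\mathbf{q}\mapsto\mathbf{M}\mathbf{q}$ and $\mathbf{p}\mapsto\mathbf{M}\mathbf{p}$. The first row of $\mathbf{M}$ gives $\mathbf{x}^R\mapsto a\mathbf{x}^R+b\mathbf{x}^A$.
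\end{proof}

\subsection{Separability and universality}

We use the Stone--Weierstrass theorem in the following form (Theorem~7.3.1 of Ref.~\cite{dieudonne}). If an algebra of continuous real functions on a compact metric space contains the constants and separates points, then every continuous real function on that space is a uniform limit of its elements.

\begin{proof}[Proof of the Universality Theorem]
By Lemma~\ref{lem:memory}, the elements of $\mathcal{Q}(\mathcal{E})$ are continuous on $K$, and so are polynomials in them.

Let $\mathbf{s}\neq\mathbf{s}'$. By faithfulness, some encoding in $\mathcal{E}$ has a signal $u$ for which the numbers $d_j=u(\mathbf{s}_{-j})-u(\mathbf{s}'_{-j})$ are not all zero. Let $d_l$ be the first nonzero one, and let $C=\sup_j|d_j|<\infty$.

Use this encoding with the network of Lemma~\ref{lem:splitter}, which has $\rho(\mathbf{A})=a<1$, and read out the reservoir observable that corresponds to $u$. By Eq.~\eqref{eq:series}, the resulting element of $\mathcal{Q}(\mathcal{E})$ is
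\begin{equation}
G(\mathbf{s})=c\sum_{j\geq0}\lambda^ju(\mathbf{s}_{-j}).
\end{equation}
Here $\lambda=a$ for a first moment and $\lambda=a^2$ for a covariance. The factor $c>0$ is $b$ or $b^2$ times a power of $\Omega$, and does not depend on $\mathbf{s}$. Hence
\begin{equation}
|G(\mathbf{s})-G(\mathbf{s}')|\geq c\,\lambda^l\left(|d_l|-\frac{C\lambda}{1-\lambda}\right),
\end{equation}
which is positive for small $a>0$. This proves separability.

The polynomials in the functionals $G$ form an algebra of continuous functions on the compact space $K$ that contains the constants and separates points. The Stone--Weierstrass theorem gives Eq.~\eqref{eq:approx}.
\end{proof}

\end{document}
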